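# THE EULER–LAGRANGE INCLUSION WITHOUT CONVEXIFICATION OR CALMNESS: EPI-DIFFERENTIABLE PROBLEMS OF BOLZA WITH BOLTYANSKII TRANSVERSALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler–Lagrange inclusion of Loewen and Rockafellar contains a convex hull, as does the adjoint inclusion in Clarke's maximum principle. We show that the hull can be deleted at almost every time at which the Lagrangian is epi-differentiable at the optimal state and velocity. For Lagrangians semialgebraic in these two variables it disappears altogether. The Lagrangian may be extended-real-valued and nonconvex in the velocity. It is assumed to be epi-continuous in the state and to satisfy two integrable growth bounds anchored at the optimal arc. Transversality is expressed through a Boltyanskii approximating cone, and takes the usual subgradient form for convex endpoint functions and for smooth costs on manifolds. No calmness or normality is assumed: the hull is removed from the degenerate conditions as well as the normal ones. The proof rests on a theorem of the alternative for compact families of Lipschitz integral functionals.

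**Key words.** Optimal control, problem of Bolza, Euler–Lagrange condition, maximum principle, limiting subgradients, abnormal extremals, controllability

**AMS subject classifications.** 49K15, 49K21, 49J52, 93B05

## 1. Introduction.

The generalized problem of Bolza is to

$$(\mathcal P)\qquad \text{minimize}\quad \Lambda[x]:=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over arcs, that is, absolutely continuous functions $x:[a,b]\to\mathbb R^n$. Because $l$ and $L$ may take the value $\infty$, this format includes differential inclusions and control systems with constraints at both endpoints.

The literal translation of the Euler–Lagrange equation into the language of limiting subgradients is

$$(\dot p(t),p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\quad\text{a.e.}\tag{1.1}$$

The established necessary condition is the weaker relation

$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}\tag{1.2}$$

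For $L$ convex in the velocity, and under epi-continuity and growth hypotheses, Loewen and Rockafellar [17] proved that a minimizer satisfies either (1.2) or a degenerate version in which $p\ne0$ and the singular subgradients $\partial^\infty L$ replace $\partial L$. Conditions of this type go back to Smirnov [22], Loewen and Rockafellar [16] and Mordukhovich [19]. They were established without convexity in the velocity in [19, 15, 14, 27], and under much weaker Lipschitz hypotheses by Clarke [7]. A recent account is [2]. The convex hull is present in all of these results.

The hull enters because the adjoint arc is constructed as a limit of arcs whose derivatives converge only weakly. Working directly in a function space does not help, since limiting normals to pointwise defined sets are themselves convexified [18]. The loss of information can be complete. In Example 2.3 the hull creates a degenerate multiplier, so that the convexified conditions hold whatever the cost may be.

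We prove that the hull can be omitted wherever $L$ is epi-differentiable, in both the normal and the degenerate conditions. The same adjoint arc satisfies the Weierstrass condition, and it satisfies the convexified inclusion at the remaining times. Epi-differentiability permits kinks of every sign, and it is automatic for semialgebraic and for continuous piecewise smooth functions. In particular, for directionally differentiable dynamics the maximum principle holds with limiting subgradients in the adjoint inclusion.

The main difficulty comes from the endpoint constraints. Without calmness they cannot be replaced by an exact penalty. Nor can one solve a sequence of penalized problems and pass to the limit, because the solutions of (1.1) do not form a closed set under uniform convergence. We show instead that if no unconvexified multiplier exists, then a descent direction can be assigned *continuously* to every candidate endpoint multiplier. A fixed point theorem turns this family of directions into a feasible arc of lower cost.

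The closest earlier result known to us is that of Harder and Wachsmuth [13]. They obtain nonconvex pointwise multiplier conditions for a class of complementarity problems in Lebesgue spaces, by combining multipliers of linear subproblems once these are known to exist. Frankowska [10] derives adjoint inclusions from convex subcones of the tangent cone to a differential inclusion, but the polars of such subcones need not consist of limiting normals. The use of fixed points under mere continuity of the comparison velocities follows Łojasiewicz and Sussmann [24]. Continuous selections have been used in the study of extremality for nonconvex inclusions by Tuan [25].

The topological method has a price. Transversality is stated with a convex approximating cone in the sense of Boltyanskii [3], whereas [17] has limiting subgradients for every lower semicontinuous $l$. The two forms agree for the usual convex or smooth endpoint data. We do not know whether the unconvexified conditions can be combined with limiting transversality for arbitrary $l$. Bressan [4] shows that the two approaches to separation can be incompatible.

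Section 2 states the main theorem. Section 3 derives it from two results, which are proved in Sections 4 and 5. Section 6 treats state constraints, and Section 7 gives applications.

## 2. The Main Result.

Fix an arc $\bar x$ for which $\bar l:=l(\bar x(a),\bar x(b))$ is finite and $\bar L(t):=L(t,\bar x(t),\dot{\bar x}(t))$ is integrable. We set $\Lambda[x]=\infty$ unless the endpoint term is finite and the integrand has an integrable majorant. Arcs are normed by $\|x\|=\|x\|_\infty+\|\dot x\|_1$.

Subgradients, normal cones and set convergence are as in [21]. The closed unit ball is $\mathbb B$, and $Q^\circ$ is the polar of a cone $Q$. We abbreviate
$$\partial^1L(t):=\partial L(t,\bar x(t),\dot{\bar x}(t)),\qquad \partial^0L(t):=\partial^\infty L(t,\bar x(t),\dot{\bar x}(t)),$$
with subgradients taken in $(x,v)$.

Choose any sequence $\tau_j\downarrow0$. Let $T$ be the set of times $t$ at which the sets

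$$\tau_j^{-1}\big[\operatorname{epi}L(t,\cdot,\cdot)-(\bar x(t),\dot{\bar x}(t),\bar L(t))\big]\tag{2.1}$$

converge. Whatever the sequence, $T$ contains every $t$ at which $L(t,\cdot,\cdot)$ is epi-differentiable at $(\bar x(t),\dot{\bar x}(t))$.

**THEOREM 2.1.** *Assume* (H1)–(H5) *below, and suppose that $\Lambda[x]\ge\Lambda[\bar x]$ whenever $\|x-\bar x\|\le\varepsilon$. Then there are $\lambda\in\{0,1\}$ and an arc $p$, not both zero, such that*

(a) $\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial^\lambda L(t)\}$ *for almost all $t\in[a,b]$;*

(a\*) $(\dot p(t),p(t))\in\partial^\lambda L(t)$ *for almost all $t\in T$;*

(b) $(p(a),-p(b),-\lambda)\in Q^\circ$;

(c) *for almost all $t$, and all $v$ with $L(t,\bar x(t),v)<\infty$,*
$$\langle p(t),v\rangle-\lambda L(t,\bar x(t),v)\le\langle p(t),\dot{\bar x}(t)\rangle-\lambda\bar L(t).$$

**Hypotheses.** A closed convex cone $Q$ *approximates* a set $S$ at $\bar s\in S$ if there is a continuous map $\psi$, from a neighbourhood of $0$ in $Q$ into $S$, such that $\psi(q)=\bar s+q+o(|q|)$.

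Let $k\ge0$ be integrable, let $\varepsilon>0$, and put $\Omega_t=\bar x(t)+\varepsilon\mathbb B$. Conditions stated for a fixed $t$ are required for almost all $t$.

(H1) $L$ is $\mathcal L\times\mathcal B$-measurable with values in $\mathbb R\cup\{\infty\}$, and $L(t,\cdot,\cdot)$ is lower semicontinuous on $\Omega_t\times\mathbb R^n$.

(H2) If $x_j\to x$ in $\Omega_t$ and $L(t,x,v)<\infty$, there are $v_j\to v$ with $L(t,x_j,v_j)\to L(t,x,v)$.

(H3) For every $x\in\Omega_t$ there is $v$ such that
$$|v-\dot{\bar x}(t)|\le k(t)|x-\bar x(t)|,\qquad L(t,x,v)\le\bar L(t)+k(t)|x-\bar x(t)|.$$

(H4) $|w|\le k(t)(\lambda+|p|)$ for $\lambda\in\{0,1\}$ and all $(w,p)\in\partial^\lambda L(t)$.

(H5) The cone $Q$ approximates $\operatorname{epi}l$ at $(\bar x(a),\bar x(b),\bar l)$ and contains $(0,0,1)$.

The hypotheses on $L$ in [17] imply (H1)–(H4), after adjustment of $\varepsilon$ and $k$. Indeed, they are shown in [17, Section 3] to give Aubin continuity of $x\mapsto\operatorname{epi}L(t,x,\cdot)$ on a tube, with an integrable constant. Here convexity in $v$ is not assumed, and subgradients are restricted only on the arc itself.

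Two standard cases of (H5) should be noted.

First, a closed convex set is approximated by its tangent cone: take for $\psi(q)$ the projection of $\bar s+q$ onto the set. This property is preserved by $C^1$ diffeomorphisms. So if $\operatorname{epi}l$ is locally the image of a closed convex set under such a map, we can arrange that $Q^\circ$ is its normal cone. This covers lower semicontinuous convex functions, and $C^1$ costs on closed convex sets or $C^1$ manifolds.

Second, let $l$ be a locally Lipschitz function $l_1$ plus the indicator of a set $S$, and let $Q_S$ approximate $S$ through $\psi_S$. Take $Q=\{(y,r):y\in Q_S,\ r\ge l_1^\circ(\bar s;y)\}$, where $l_1^\circ$ is Clarke's directional derivative, and
$$\psi(y,r)=\big(\psi_S(y),\ \max\{l_1(\psi_S(y)),\bar l+r\}\big).$$
Then (b) reads $(p(a),-p(b))\in\lambda\operatorname{co}\partial l_1(\bar s)+Q_S^\circ$.

**COROLLARY 2.2.** *Let $\bar x$ be a local minimizer as in Theorem 2.1, and assume* (H1)–(H4). *Suppose that $\operatorname{epi}l$ is, near $(\bar x(a),\bar x(b),\bar l)$, the image of a closed convex set under a $C^1$ diffeomorphism. Suppose also that one of the following holds:*

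(i) *for almost all $t$, the function $L(t,\cdot,\cdot)$ is semialgebraic, or more generally definable in an o-minimal structure;*

(ii) *for almost all $t$, it is epi-differentiable at $(\bar x(t),\dot{\bar x}(t))$;*

(iii) *$L$ does not depend on $t$, and $\bar x$ is constant.*

*Then there is an arc $p$ satisfying* (c), *with the indicated $\lambda$, and one of the following sets of conditions.*

[Normal conditions, $\lambda=1$]:
$$(\dot p(t),p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\ \text{ a.e.},\qquad (p(a),-p(b))\in\partial l(\bar x(a),\bar x(b)).$$

[Degenerate conditions, $\lambda=0$]: *$p$ is not the zero arc, and*
$$(\dot p(t),p(t))\in\partial^\infty L(t,\bar x(t),\dot{\bar x}(t))\ \text{ a.e.},\qquad (p(a),-p(b))\in\partial^\infty l(\bar x(a),\bar x(b)).$$

*Proof.* It suffices to arrange that $T$ has full measure. This is immediate in case (ii). If $G$ is definable and $\bar z\in G$, then for each $z$ the bounded definable function $\tau\mapsto\operatorname{dist}(\bar z+\tau z,G)/\tau$ is eventually monotone as $\tau\downarrow0$. The distance functions of the sets (2.1) therefore converge in case (i), and so do the sets. In case (iii) the sets (2.1) are independent of $t$, and a subsequence converges [21, Theorem 4.18]. □

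**Example 2.3.** Minimize $x_1(1)$ subject to
$$|\dot x_1|\le1,\quad|\dot x_2|\le1,\quad\dot x_3=|x_1|-|x_2|,\qquad x(0)=0,\quad x_3(1)=0.$$
Let $L$ be the indicator of the dynamics, and consider $\bar x\equiv0$. Both $\partial^0L$ and $\partial^1L$ consist of the pairs $(w,p)$ with
$$p_1=p_2=0,\qquad w\in\partial\big[p_3(|x_2|-|x_1|)\big](0).$$
The convex hull of the last set contains $0$. Thus $p\equiv(0,0,1)$ satisfies the degenerate conditions of [17], and would do so for any other smooth endpoint cost.

On the other hand, if $p_3\ne0$, every such $w$ has $|w_1|=|p_3|$ or $|w_2|=|p_3|$. Since $\dot p_1=\dot p_2=0$, condition (a\*) forces $p\equiv0$, and then (b) forces $\lambda=0$. Theorem 2.1 correctly rejects $\bar x$.

**Example 2.4.** For $L$ convex in $v$, the normal form of (a) is equivalent to the partially convexified Hamiltonian inclusion [20]. The hull cannot be deleted on the Hamiltonian side. For $L=|x|+v^2/2$ with zero endpoints, the minimizer is $\bar x\equiv0$ and $H=p^2/2-|x|$. The inclusion $(-\dot p,0)\in\partial H(0,p)=\{-1,1\}\times\{p\}$ has no solution.

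**The Method of Proof.** We pass to a differential inclusion and magnify its graph around the reference arc. This produces a Lipschitz integrand $\rho$ measuring the violation of the magnified dynamics. Every subgradient of $\rho$, *at any point whatever*, satisfies the pointwise conditions of the theorem. Approximate critical points may therefore escape to infinity without harm, provided that their multipliers converge strongly. Theorem 4.2 secures this convergence unless there is a continuous family of descent directions, and a fixed point argument shows that such a family contradicts optimality.

## 3. Proof of the Main Result.

We work with a differential inclusion and include from the outset the state constraint needed in Section 6. Call an arc *admissible* if
$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad h(t,x(t))\le0\ \text{ for all }t.$$
Let $\bar x$ be admissible, and put
$$\bar z(t)=(\bar x(t),\dot{\bar x}(t)),\quad G(t)=\{(x,v):x\in\Omega_t,\ v\in F(t,x)\},\quad\mathcal N(t)=N_{G(t)}(\bar z(t)).$$
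In this setting $T$ denotes the set of times at which $\tau_j^{-1}[G(t)-\bar z(t)]$ converges. The hypotheses are as follows.

(h1) $G$ has an $\mathcal L\times\mathcal B$-measurable graph and closed values, and $F(t,\cdot)$ is inner semicontinuous relative to $\Omega_t$.

(h2) $\operatorname{dist}(\dot{\bar x}(t),F(t,x))\le k(t)|x-\bar x(t)|$ for $x\in\Omega_t$.

(h3) $|w|\le k(t)|p|$ for $(w,p)\in\mathcal N(t)$.

(h4) For every $t$, the function $h(t,\cdot)$ is Lipschitz of rank $\ell\ge1$ on $\Omega_t$.

(h5) The cone $Q$ approximates $S\subset\mathbb R^{2n}$ at $\bar s=(\bar x(a),\bar x(b))$.

Let $\Gamma$ be the set of limits of sequences $(t_i,\gamma_i)$ such that

$$\gamma_i\in\operatorname{co}\partial_xh(t_i,x_i),\qquad h(t_i,x_i)>0,\qquad|x_i-\bar x(t_i)|\to0.\tag{3.1}$$

This is a compact, possibly empty, subset of $[a,b]\times\mathbb R^n$. Write $\Gamma_t=\Gamma\cap([a,t]\times\mathbb R^n)$.

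**THEOREM 3.1.** *Assume* (h1)–(h5). *Suppose there are vectors $\theta_i\to0$ such that no admissible arc with $\|x-\bar x\|\le\varepsilon$ has $(x(a),x(b))\in S+\theta_i$. Then there exist $\xi=(\xi_a,\xi_b)\in Q^\circ$, a measure $\mu\ge0$ on $\Gamma$, and $w\in L^1$, with $|\xi|+\mu(\Gamma)=1$, such that*

$$p(t):=\xi_a+\int_a^tw(s)\,ds+\int_{\Gamma_t}\gamma\,d\mu\tag{3.2}$$

*satisfies $p(b)=-\xi_b$. Moreover, for almost all $t$ the pair $(w,p)=(w(t),p(t))$ satisfies*

$$\begin{aligned}
&w\in\operatorname{co}\{w':(w',p)\in\mathcal N(t)\},\\
&(w,p)\in\mathcal N(t)\quad\text{if }t\in T,\\
&\langle p,v-\dot{\bar x}(t)\rangle\le0\quad\text{for all }v\in F(t,\bar x(t)).
\end{aligned}\tag{3.3}$$

*Proof of Theorem 2.1.* Add a scalar state $x_0$, with reference arc $\bar x_0(t)=\int_a^t\bar L$. Take $F(t,x,x_0)=\operatorname{epi}L(t,x,\cdot)$ and $h\equiv-1$. The normals to $G(t)$ are the vectors $(w,0,p,-\lambda)$ for which $(w,p,-\lambda)$ is normal to $\operatorname{epi}L(t,\cdot,\cdot)$. For $\lambda\in\{0,1\}$ this means $(w,p)\in\partial^\lambda L(t)$ [21, Theorem 8.9]. Thus (H1)–(H4) give (h1)–(h3) with $2k$ in place of $k$.

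The set
$$S=\{(x_a,r_a,x_b,r_b):l(x_a,x_b)\le\Lambda[\bar x]+r_a-r_b\}$$
is approximated by $\{(y_a,r_a,y_b,r_b):(y_a,y_b,r_a-r_b)\in Q\}$. The polar of this cone consists of the vectors $(\xi_a,-\lambda,\xi_b,\lambda)$ with $(\xi_a,\xi_b,-\lambda)\in Q^\circ$. Here $\lambda\ge0$ because $(0,0,1)\in Q$.

A trajectory with endpoints in $S+(0,0,0,-1/i)$ has $\Lambda[x]\le\Lambda[\bar x]-1/i$. Hence Theorem 3.1 applies. It gives a nonzero adjoint arc whose last component is the constant $-\lambda$. If $\lambda>0$, divide by it. Conditions (a), (a\*) and (c) are then (3.3), and (b) is the endpoint condition. □

To prove Theorem 3.1, we first change the time variable to $\int_a^t(1+k)$, dividing velocities by $1+k$. The hypotheses, the conclusions, the null sets and the norm on arcs are all preserved. We may thus assume that (h2) holds with constant $1$, and that (h3) holds at each time with a constant less than $1$. By Mordukhovich's criterion [21, Theorem 9.40], $F(t,\cdot)$ then has the Aubin property at $\bar z(t)$ with constant $1$, on neighbourhoods that may depend on $t$.

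The next result, stated with this normalization, is proved in Section 5.

**PROPOSITION 3.2.** *After passage to a subsequence of $(\tau_j)$, there is a function $\rho(t,y,v)\ge0$, measurable in $t$, Lipschitz of rank $1$ in each of $y$ and $v$, and vanishing at $(y,v)=0$, with the following properties.*

(i) *For almost all $t$, every limit of proximal subgradients of $\rho(t,\cdot,\cdot)$, taken at arbitrary points, satisfies* (3.3).

(ii) *Let $\kappa\mapsto y_\kappa$ be a continuous map from a compact metric space $B$ into the space of arcs. Put*
$$r(\kappa)=\int_a^b\rho(t,y_\kappa,\dot y_\kappa)\,dt,$$
*and fix $\sigma>0$ and $R\ge\max_\kappa\|y_\kappa\|_\infty$. For every sufficiently small $\tau$ in the sequence there is a continuous map*
$$\eta:B\times\{y\in C([a,b];\mathbb R^n):\|y\|_\infty\le R\}\to L^1,$$
*whose values are dominated by one integrable function, such that $\tau\|\eta(\kappa,y)\|_1\le\sigma$ and*

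$$\dot{\bar x}(t)+\tau\eta(\kappa,y)(t)\in F(t,\bar x(t)+\tau y(t))\quad\text{a.e.},\tag{3.4}$$

$$\Big|\int_a^t\big(\eta(\kappa,y)-\dot y_\kappa\big)\Big|\le r(\kappa)+\sigma+\int_a^t|y-y_\kappa|\quad\text{for all }t.\tag{3.5}$$

*Proof of Theorem 3.1.* Let $B$ be the set of pairs $\kappa=(\xi,\mu)$ with $\xi\in Q^\circ$, $\mu\ge0$ and $|\kappa|:=|\xi|+\mu(\Gamma)\le1$. With the weak\* topology on measures, $B$ is compact, convex and metrizable, and $|\kappa|$ is continuous on it. Hence $K=\{\kappa\in B:|\kappa|=1\}$ is compact. Put $M=\ell\exp(b-a)$ and
$$A_\kappa(y)=\langle\xi_a,y(a)\rangle+\langle\xi_b,y(b)\rangle+\int_\Gamma\langle\gamma,y(t)\rangle\,d\mu(t,\gamma).$$

The pairs $(y,\dot y)$ with $y\in W^{1,2}$ form a closed subspace $X$ of $L^2([a,b];\mathbb R^{2n})$. Since $W^{1,2}$ embeds compactly in the continuous functions, the element of $X$ representing $A_\kappa$ is norm-continuous in $\kappa$. Apply Theorem 4.2 to the functionals
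$$A_\kappa(y)+M\int_a^b\rho(t,y,\dot y)\,dt,\qquad\kappa\in K.$$

Suppose its second alternative holds. By Proposition 3.2(i), there are $\kappa\in K$ and $(w,p)\in L^2$ satisfying (3.3) almost everywhere, with
$$A_\kappa(y)+\int_a^b\big(\langle w,y\rangle+\langle p,\dot y\rangle\big)\,dt=0\qquad\text{for all }y\in W^{1,2}.$$
Let $\tilde p$ denote the right side of (3.2). Integration by parts turns this identity into
$$\langle\xi_b+\tilde p(b),y(b)\rangle+\int_a^b\langle p-\tilde p,\dot y\rangle\,dt=0.$$
Hence $\tilde p(b)=-\xi_b$ and $p=\tilde p$ almost everywhere, which is the desired conclusion.

It remains to exclude the first alternative. This provides a continuous family $y_\kappa$ with $A_\kappa(y_\kappa)+Mr(\kappa)<0$ on $K$. Extend the family continuously to $B$ by $y_0=0$ and $y_{s\kappa}=sy_\kappa$, and define $r$ on $B$ as in Proposition 3.2. Choose $0<\sigma\le\min\{1,\varepsilon/2\}$ such that

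$$A_\kappa(y_\kappa)+M(r(\kappa)+\sigma)+2\sigma<0\qquad\text{for all }\kappa\in K.\tag{3.6}$$

Put $r^*=1+\max_Br$, $R=\max_B\|y_\kappa\|_\infty+r^*\exp(b-a)$, and $Q_R=Q\cap(2R+2)\mathbb B$. Fix $\tau$ so small that Proposition 3.2(ii) applies, $\tau R\le\varepsilon/2$, and the following two conditions hold.

- The function $\chi(q)=\tau^{-1}(\psi(\tau q)-\bar s)-q$ is defined on $Q_R$ and satisfies $|\chi|\le\sigma$ there.
- Whenever $|x'-\bar x(t')|\le\tau R$, $h(t',x')>0$ and $\gamma'\in\operatorname{co}\partial_xh(t',x')$, there is $(t,\gamma)\in\Gamma$ with

$$\langle\gamma',y_\kappa(t')\rangle\le\langle\gamma,y_\kappa(t)\rangle+\sigma\qquad\text{for all }\kappa\in B.\tag{3.7}$$

The second condition is achievable by (3.1) and the equicontinuity of the arcs $y_\kappa$. If $\Gamma$ is empty, there are no such $(t',x')$ for small $\tau$. Finally, choose $i$ so large that $\theta=\theta_i/\tau$ satisfies $|\theta|\le\sigma$.

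Let $\mathcal E$ be the set of continuous functions $e$ with $|e(t)|\le r^*\exp(t-a)$. By (3.5), the continuous map
$$\Phi(\kappa,e)(t)=\int_a^t\big(\eta(\kappa,y_\kappa+e)-\dot y_\kappa\big)$$
sends $B\times\mathcal E$ into $\mathcal E$. Its range is equicontinuous, so the closed convex hull $\mathcal E_0$ of the range is compact.

For $(\kappa,e,q)\in B\times\mathcal E_0\times Q_R$, put $y=y_\kappa+e$ and
$$Y=(y(a),y(b))-\theta-\chi(q),\qquad W(t,\gamma)=\langle\gamma,y_\kappa(t)\rangle+M(r(\kappa)+\sigma)+\sigma.$$
Assign to $(\kappa,e,q)$ all triples $(\kappa',\Phi(\kappa,e),\operatorname{proj}_QY)$ in which $\kappa'=(\xi',\mu')$ maximizes

$$\langle\xi',Y\rangle+\int_\Gamma W\,d\mu'\tag{3.8}$$

over $B$. This multifunction maps a compact convex subset of a locally convex space into itself. It has a closed graph and nonempty convex values, so it has a fixed point $(\kappa,e,q)$ by the Kakutani–Fan–Glicksberg theorem [12].

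At the fixed point, $\dot y=\eta(\kappa,y)$. Thus $x=\bar x+\tau y$ is a trajectory of $F$ with $\|x-\bar x\|\le\varepsilon$. Also $e(a)=0$, and (3.5) and Gronwall's inequality give

$$\ell\|e\|_\infty\le M(r(\kappa)+\sigma).\tag{3.9}$$

The maximum in (3.8) is nonnegative, since $0\in B$, and it is attained at $\kappa$. If $|\kappa|=1$, then (3.9) bounds it by the left side of (3.6), which is impossible. So $|\kappa|<1$, and by homogeneity the maximum is zero. Consequently $Y\in Q^{\circ\circ}=Q$ and $W\le0$ on $\Gamma$.

The first of these facts gives $q=Y$, that is,
$$(x(a),x(b))=\psi(\tau q)+\theta_i\in S+\theta_i.$$
The second gives the state constraint. Indeed, suppose $h(t',x(t'))>0$. Apply Lebourg's mean value theorem [6, Theorem 2.3.7] to the final part of the segment from $\bar x(t')$ to $x(t')$ on which $h(t',\cdot)$ is positive. This yields $x'$ and $\gamma'$ as in (3.7) with $\langle\gamma',y(t')\rangle>0$. But (3.7) and (3.9) give $\langle\gamma',y(t')\rangle\le W(t,\gamma)\le0$.

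Hence $x$ is admissible and has endpoints in $S+\theta_i$, contrary to hypothesis. □

## 4. On Continuous Families of Descent Directions.

The results of this section involve no dynamics, and the notation is local to it. Let $\Omega\subset\mathbb R^d$ be bounded and measurable.

For a finite probability vector $\alpha$ and an integer $N\ge1$, let $E_i^N(\alpha)$ be the set of $\omega\in\Omega$ for which the fractional part of $N\omega_1$ lies in $[\alpha_1+\dots+\alpha_{i-1},\ \alpha_1+\dots+\alpha_i)$. These sets partition $\Omega$, and their characteristic functions depend continuously on $\alpha$ in $L^1$. We use such partitions in place of convex combinations, in the manner of Antosiewicz and Cellina [1] and Fryszkowski [11].

**LEMMA 4.1.** *If $\mathcal G\subset L^1(\Omega)$ is compact, then $\int_{E_i^N(\alpha)}g\to\alpha_i\int_\Omega g$ as $N\to\infty$, uniformly in $\alpha$ and $g\in\mathcal G$.*

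*Proof.* Extend functions by zero, and define the sets on all of $\mathbb R^d$. The difference of the two sides is a linear functional of $g$ with norm at most $1$. On the characteristic function of a box it is $O(1/N)$, uniformly in $\alpha$. Now approximate a finite net of $\mathcal G$ by linear combinations of such functions. □

Let $X$ be a closed subspace of $Z=L^2(\Omega;\mathbb R^n)$. Let $f:\Omega\times\mathbb R^n\to\mathbb R^m$ be measurable in $\omega$ and Lipschitz in $z$ uniformly in $\omega$, with $f(\omega,0)=0$. Let $K$ be a compact metric space, and let $\lambda:K\to\mathbb R^m$ and $c:K\to Z$ be continuous. Define
$$J(\kappa,z)=\langle c(\kappa),z\rangle+\int_\Omega\langle\lambda(\kappa),f(\omega,z(\omega))\rangle\,d\omega.$$
Write $\Sigma(\omega,\lambda)$ for the set of limits of vectors $\zeta_j$, where $\lambda_j\to\lambda$ and $\zeta_j$ is a proximal subgradient of $\langle\lambda_j,f(\omega,\cdot)\rangle$ at some point of $\mathbb R^n$.

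**THEOREM 4.2.** *At least one of the following holds.*

(I) *There is a continuous map $z:K\to X$ with $J(\kappa,z(\kappa))<0$ for every $\kappa\in K$.*

(II) *There are $\kappa\in K$ and $\zeta\in Z$ with $\zeta+c(\kappa)\in X^\perp$ and $\zeta(\omega)\in\Sigma(\omega,\lambda(\kappa))$ almost everywhere.*

The proof perturbs a minimax problem until its approximate multipliers become relatively compact. Perturbation as a substitute for compactness goes back to Ekeland and Lebourg [9]. Step 2 adapts Struwe's monotonicity device [23] to a growing number of parameters.

*Proof.* Suppose (I) fails. Let $C>0$ be a common Lipschitz rank for the functions $J(\kappa,\cdot)$, and let $P$ be the orthogonal projection onto $X^\perp$. Fix an orthonormal basis of $X^\perp$. For integers $n_1<n_2<\cdots$ to be chosen, let $P_i$ project onto the closed span of the basis vectors with index greater than $n_i$.

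For $s$ in the box $\Pi_j=\prod_{i=1}^j[0,2^{-i}]$, define
$$\pi_s(z)=\|Pz\|^2+\sum_{i=1}^js_i\|P_iz\|^2,\qquad \Psi_s(\kappa,z)=J(\kappa,z)+\pi_s(z),$$
$$V_j(s)=\inf_{z\in C(K;Z)}\ \max_{\kappa\in K}\Psi_s(\kappa,z(\kappa)).$$
For $j=0$ the sum is empty.

The infimum may be restricted to families with $\|Pz(\kappa)\|\le C$ for all $\kappa$. To see this, retract the component $Pz$ radially onto the ball of radius $C$. Where $\|Pz\|>C$, this raises $J$ by at most $C(\|Pz\|-C)$ and lowers $\pi_s$ by at least $\|Pz\|^2-C^2$.

For a restricted family, the failure of (I) applied to $z-Pz$ gives $\max_\kappa J(\kappa,z(\kappa))\ge-C^2$. Hence $V_j$ is finite. The restriction also shows that $V_j$ is Lipschitz in $s$.

*Step 1: choice of the projections.* We choose the integers successively so that

$$V_j(s,s_j)\le V_{j-1}(s)+16^{-j}\qquad\text{for all }(s,s_j)\in\Pi_j.\tag{4.1}$$

Since $V_{j-1}$ is continuous and $\Pi_{j-1}$ is compact, there are finitely many families $z$ such that, for every $s$, one of them attains $V_{j-1}(s)$ to within $16^{-j}/2$. Their ranges are compact. For large $n_j$ they therefore all satisfy $\max_\kappa\|P_jz(\kappa)\|^2\le16^{-j}/2$, and (4.1) follows.

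*Step 2: choice of the weights.* Fix $j$, and let $s$ maximize $V_j(s)-\sum_i4^{-i}s_i$ over $\Pi_j$. Comparing $s$ with $(s_1,\dots,s_{i-1},0,\dots,0)$ and using (4.1), we get
$$4^{-i}s_i\le\sum_{i'\ge i}16^{-i'}=\tfrac{16}{15}\,16^{-i}.$$
In particular $s_i<2^{-i}$ for every $i\le j$. Choose $\beta\in(0,1/j)$ so small that the point $s'$ with coordinates $s_i+\beta2^i$ lies in $\Pi_j$. Maximality gives $V_j(s')<V_j(s)+\beta$. There is thus a continuous family $z$, with $\|Pz(\kappa)\|\le C$, such that

$$\Psi_s(\kappa,z(\kappa))+\beta\sum_{i\le j}2^i\|P_iz(\kappa)\|^2\le V_j(s)+\beta\qquad\text{for all }\kappa\in K.\tag{4.2}$$

*Step 3: choice of the parameter.* Put
$$q(\kappa)=\nabla\pi_s(z(\kappa))=2\Big(P+\sum_is_iP_i\Big)z(\kappa)\in X^\perp.$$
For $e\in Z$ define
$$\Delta(\kappa,e)=\int_\Omega\Big[\langle\lambda(\kappa),f(\omega,z(\kappa)+e)-f(\omega,z(\kappa))\rangle+\langle c(\kappa)+q(\kappa),e\rangle+2|e|^2\Big]d\omega.$$
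Since $\pi_s(e)\le2\|e\|^2$, we have

$$\Psi_s(\kappa,z(\kappa)+e)\le\Psi_s(\kappa,z(\kappa))+\Delta(\kappa,e).\tag{4.3}$$

We claim that some $\kappa_j\in K$ satisfies

$$\Psi_s(\kappa_j,z(\kappa_j))+\Delta(\kappa_j,e)\ge V_j(s)\qquad\text{for all }e\in Z.\tag{4.4}$$

Otherwise, compactness provides finitely many $e^i\in Z$ and a continuous partition of unity $\alpha$ on $K$ such that
$$\max_\kappa\Big[\Psi_s(\kappa,z(\kappa))+\sum_i\alpha_i(\kappa)\Delta(\kappa,e^i)\Big]<V_j(s).$$
Let $e(\kappa)$ equal $e^i$ on $E_i^N(\alpha(\kappa))$. This defines a continuous map from $K$ to $Z$. The integrand of $\Delta(\kappa,e^i)$ depends continuously on $\kappa$ in $L^1$. By Lemma 4.1, $\Delta(\kappa,e(\kappa))$ therefore tends uniformly to $\sum_i\alpha_i(\kappa)\Delta(\kappa,e^i)$ as $N\to\infty$. For large $N$, inequality (4.3) shows that the family $z+e$ contradicts the definition of $V_j(s)$. This proves the claim.

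Combining (4.2) with (4.4), first for $e=0$ and then for general $e$, gives

$$\|P_iz(\kappa_j)\|^2\le2^{-i}\quad(i\le j),\qquad\Delta(\kappa_j,e)\ge-1/j\quad(e\in Z).\tag{4.5}$$

*Step 4: strong convergence.* For each $\omega$, minimize over $e\in\mathbb R^n$ the integrand of $\Delta(\kappa_j,\cdot)$ plus $|e|^2$. Let $e_j(\omega)$ be a measurable choice of minimizer [21, Theorem 14.37]. The minimum is at most $0$. It follows that $e_j\in Z$ and $\Delta(\kappa_j,e_j)+\|e_j\|^2\le0$, so $\|e_j\|^2\le1/j$.

Write $q_j=q(\kappa_j)$. By pointwise minimality,

$$\zeta_j:=-c(\kappa_j)-q_j-6e_j\tag{4.6}$$

is, for almost every $\omega$, a proximal subgradient of $\langle\lambda(\kappa_j),f(\omega,\cdot)\rangle$ at some point.

The projections commute, so (4.5) yields
$$\|q_j\|\le4C,\qquad\|P_iq_j\|\le4\cdot2^{-i/2}\quad(j\ge i).$$
Each $P-P_i$ has finite rank. Hence the sequence $(q_j)$ is totally bounded in $X^\perp$. Along a subsequence, $\kappa_j\to\kappa$ and $q_j$ converges in norm. By (4.6), $\zeta_j$ then converges in $Z$ to some $\zeta$ with $\zeta+c(\kappa)\in X^\perp$. A further subsequence converges almost everywhere, which gives (II). □

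## 5. The Tangent Integrand in Dual and Primal Terms.

We now prove Proposition 3.2, keeping the normalization made in Section 3. The following observation is standard.

**LEMMA 5.1.** *Let $\zeta$ be a proximal subgradient of a continuous function $\varphi$ at $z_0$. Let $\varphi_j$ be continuous functions such that $\varphi_j(z_0)\to\varphi(z_0)$ and $\varphi_j\ge\varphi-o(1)$ uniformly near $z_0$. Then $\zeta$ is a limit of proximal subgradients of $\varphi_j$ at points $z_j\to z_0$.*

*Proof.* On a small closed ball about $z_0$ we have $\varphi(z)\ge\varphi(z_0)+\langle\zeta,z-z_0\rangle-C|z-z_0|^2$ for some $C$. Minimizers $z_j$ of $\varphi_j(z)-\langle\zeta,z\rangle+(C+1)|z-z_0|^2$ over this ball tend to $z_0$. The vectors $\zeta-2(C+1)(z_j-z_0)$ have the required property. □

**Construction of the Integrand.** Use the norm $|(y,v)|_1=|y|+|v|$ on $\mathbb R^{2n}$. Let $\mathcal D$ be the set of nonnegative functions on $\mathbb R^{2n}$ that vanish at $0$ and are Lipschitz of rank $1$ for this norm. It is compact and metrizable under locally uniform convergence.

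Let $\delta_\tau(t)\in\mathcal D$ be the $|\cdot|_1$-distance function of $\tau^{-1}[G(t)-\bar z(t)]$. It depends measurably on $t$. By the compactness theorem for Young measures [26], we may pass to a subsequence of $(\tau_j)$ and find a measurable family of probability measures $\nu_t$ on $\mathcal D$ such that

$$\int_a^b\varphi(t,\delta_\tau(t))\,dt\to\int_a^b\!\int_{\mathcal D}\varphi(t,\delta)\,d\nu_t(\delta)\,dt\tag{5.1}$$

for every bounded $\varphi$ that is measurable in $t$ and continuous in $\delta$. From now on $\tau$ runs through this subsequence.

Taking for $\varphi(t,\delta)$ the distance from $\delta$ to a tail of the sequence $(\delta_\tau(t))$, we see that $\nu_t$ is almost always carried by the cluster points of that sequence. For $t\in T$ the sequence converges. Thus $\nu_t$ is a point mass for almost all $t\in T$.

Let $C(t)$ be the closed convex cone generated by $F(t,\bar x(t))-\dot{\bar x}(t)$. Define

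$$\rho(t,y,v)=\inf\Big\{\int_{\mathcal D}\delta(y,u(\delta))\,d\nu_t(\delta)\ :\ v-\int_{\mathcal D}u\,d\nu_t\in C(t)\Big\},\tag{5.2}$$

where $u:\mathcal D\to\mathbb R^n$ ranges over the bounded Borel functions.

We also need a countable form of this definition. Let $\mathcal V$ be the set of bounded measurable selections of $F(t,\bar x(t))-\dot{\bar x}(t)$, and let $\mathcal C$ be the convex cone it generates. Both sets are stable under multiplication by characteristic functions. Truncating a Castaing representation and taking nonnegative rational combinations, we obtain a countable set $\mathcal C_0\subset\mathcal C$ whose values are dense in $C(t)$ for almost all $t$. Let $\mathcal U_0$ be a countable dense subset of $C(\mathcal D;\mathbb R^n)$. Then

$$\rho(t,y,v)=\inf_{u\in\mathcal U_0,\ c\in\mathcal C_0}\Big\{\int\delta(y,u(\delta))\,d\nu_t+\Big|v-c(t)-\int u\,d\nu_t\Big|\Big\}.\tag{5.3}$$

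One inequality follows by adding a constant vector to $u$. The other follows by approximating a bounded Borel function in $L^1(\nu_t)$ by elements of $\mathcal U_0$. These formulas give the measurability and Lipschitz properties of $\rho$, and show that $\rho(t,0,0)=0$.

*Proof of Proposition 3.2(i).* Fix $t$ outside the exceptional null sets and suppress it. Put $\mathcal N_1=\mathcal N\cap(\mathbb B\times\mathbb B)$, a compact set.

Let $\zeta$ be a proximal subgradient of $\delta_\tau$ at $z$, and let $z'$ be a point of $\tau^{-1}[G-\bar z]$ nearest to $z$. Then $|z'|_1\le2|z|_1$, and $\delta_\tau(z+z''-z')\le\delta_\tau(z)$ for every $z''$ in that set. Hence $\zeta$ is a proximal normal to $G$ at $\bar z+\tau z'$. Lemma 5.1 now shows that

$$\text{every proximal subgradient of every }\delta\in\operatorname{supp}\nu\text{ belongs to }\mathcal N_1.\tag{5.4}$$

Let $(w,p)$ be a proximal subgradient of $\rho$ at $(y_0,v_0)$. Since $\rho(y_0,v_0+c)\le\rho(y_0,v_0)$ for $c\in C$, we have $p\in C^\circ$. This is the last line of (3.3).

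If $\nu$ is a point mass at $\delta$, then $\rho(y,v)=\inf_{c\in C}\delta(y,v-c)$. Apply Lemma 5.1 to translates of $\delta$ that approach this infimum at $(y_0,v_0)$. By (5.4), $(w,p)\in\mathcal N_1$.

For general $\nu$ we use the mean value inequality of Clarke and Ledyaev [8]. It states that if $\varphi$ is Lipschitz, $Y$ is compact and convex, and $\beta<\min_Y\varphi-\varphi(z)$, then $\varphi$ has at some point a proximal subgradient $\zeta$ with $\beta<\langle\zeta,z'-z\rangle$ for all $z'\in Y$.

Fix $\hat y\in\mathbb R^n$ and $A,s>0$, and set
$$m_A=\max\{\langle w',\hat y\rangle-A|p'-p|:(w',p')\in\mathcal N_1\}.$$
Choose $u$ attaining the infimum (5.2) at $(y_0,v_0)$ to within $s^2$. For $\delta\in\operatorname{supp}\nu$, apply the mean value inequality to $\delta(y,v)-\langle p,v\rangle$, with $z=(y_0,u(\delta))$ and $Y=z+s(\{\hat y\}\times A\mathbb B)$. In view of (5.4), it gives
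$$\min_{|e|\le A}\big[\delta(y_0+s\hat y,u(\delta)+se)-s\langle p,e\rangle\big]\le\delta(y_0,u(\delta))+sm_A.$$
Select a minimizer $e(\delta)$ measurably, and put $\bar e=\int e\,d\nu\in A\mathbb B$. Integration yields
$$\rho(y_0+s\hat y,v_0+s\bar e)\le\rho(y_0,v_0)+s^2+s\langle p,\bar e\rangle+sm_A.$$

Compare this with the proximal subgradient inequality and let $s\downarrow0$. The result is $\langle w,\hat y\rangle\le m_A$. Letting $A\to\infty$ and using compactness, we find $(w',p)\in\mathcal N_1$ with $\langle w,\hat y\rangle\le\langle w',\hat y\rangle$. Since $\hat y$ is arbitrary,
$$w\in\operatorname{co}\{w':(w',p)\in\mathcal N_1\}.$$

All three conclusions are preserved under limits of $(w,p)$. For the last one this follows from the compactness of $\mathcal N_1$ and Carathéodory's theorem. □

*Proof of Proposition 3.2(ii).* Assume $\tau R\le\varepsilon$. For $|y|\le R$, put
$$F_\tau(t,y)=\tau^{-1}\big[F(t,\bar x(t)+\tau y)-\dot{\bar x}(t)\big],\qquad d_\tau(t,y,v)=\operatorname{dist}(v,F_\tau(t,y)),$$
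$$D_\tau(t,y,v)=\max_{|y'|\le R}\big[d_\tau(t,y',v)-|y'-y|\big].$$
By (h1), $d_\tau$ is measurable in $t$ and continuous in $(y,v)$. The function $D_\tau$ is Lipschitz of rank $1$ in each of $y$ and $v$, and (h2) gives
$$0\le d_\tau\le D_\tau\le|v|+R.$$

For fixed $t$, and $(y,v)$ in a bounded set with $|y|\le R$, we have

$$D_\tau(t,y,v)=d_\tau(t,y,v)=\delta_\tau(t)(y,v)\qquad\text{for all small }\tau.\tag{5.5}$$

Indeed, a point $(y',v')$ of the magnified graph nearest to $(y,v)$ stays in a bounded set. For small $\tau$ the Aubin property therefore gives $d_\tau(t,y,v)\le|y-y'|+|v-v'|=\delta_\tau(t)(y,v)$. The reverse inequality is immediate. The first equality in (5.5) follows because $\delta_\tau(t)$ has rank $1$.

For an arc $y$ with $\|y\|_\infty\le R$, and for $g\in L^1$, define
$$I_\tau(y,g)=\max_t\Big|\int_a^t(g-\dot y)\Big|+\int_a^b\big[D_\tau(t,y,g)+\sqrt\tau\,|g|\big]\,dt.$$
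Fix $\sigma'=\sigma/(4+b-a)$.

*Step 1: a single arc.* We show that, for fixed $y$ and all small $\tau$, some $g$ satisfies

$$I_\tau(y,g)<\int_a^b\rho(t,y,\dot y)\,dt+\sigma'.\tag{5.6}$$

By monotone convergence, finitely many of the pairs in (5.3) suffice to approximate $\int\rho(t,y,\dot y)\,dt$. Choose the best of them at each time. This produces $c\in\mathcal C$ and a bounded function $U(t,\delta)$, measurable in $t$ and continuous in $\delta$, such that
$$I_0:=\int_a^b\Big[\int\delta(y(t),U(t,\delta))\,d\nu_t+|\dot y-c-\bar u|\Big]dt<\int_a^b\rho(t,y,\dot y)\,dt+\sigma',$$
where $\bar u(t)=\int U(t,\delta)\,d\nu_t$.

Put $u_\tau(t)=U(t,\delta_\tau(t))$. By (5.1), the primitives of $u_\tau$ converge pointwise to that of $\bar u$, and the convergence is uniform because $U$ is bounded. By (5.1), (5.5) and dominated convergence,
$$\int_a^bD_\tau(t,y,u_\tau)\,dt\to\int_a^b\!\int\delta(y(t),U(t,\delta))\,d\nu_t\,dt.$$

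Write $c=\sum_{i\ge1}\beta_iv_i$, a finite sum with constants $\beta_i>0$ and $v_i\in\mathcal V$. Inner semicontinuity gives
$$\tau D_\tau(t,y(t),v_i(t)/\tau)\le\max_{|x-\bar x(t)|\le\tau R}\operatorname{dist}\big(\dot{\bar x}(t)+v_i(t),F(t,x)\big)\to0,$$
and (h2) shows that the convergence is bounded. Define
$$g_0=u_\tau,\quad\alpha_0=1-\tau\sum_{i\ge1}\beta_i,\qquad g_i=v_i/\tau,\quad\alpha_i=\tau\beta_i\quad(i\ge1).$$
For small $\tau$, $\alpha$ is a probability vector. The convergences just established show that
$$\max_t\Big|\int_a^t\Big(\sum_i\alpha_ig_i-\dot y\Big)\Big|+\sum_i\alpha_i\int_a^b\big[D_\tau(t,y,g_i)+\sqrt\tau\,|g_i|\big]dt$$
has upper limit at most $I_0$ as $\tau\downarrow0$.

For fixed $\tau$, let $g$ equal $g_i$ on $E_i^N(\alpha)$. By Lemma 4.1, $I_\tau(y,g)$ tends to the displayed quantity as $N\to\infty$. Uniformity in the upper limit of integration holds because the functions $g_i1_{[a,t]}$ form a compact subset of $L^1$. This proves (5.6).

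*Step 2: a compact family.* Both $I_\tau(y,g)$ and $\int\rho(t,y,\dot y)\,dt$ are Lipschitz of rank $1$ in $y$ for the norm $\|y\|_1+\|\dot y\|_1$. Cover $B$ by finitely many open sets $O_i$ on each of which $y_\kappa$ stays within $\sigma'$ of a fixed member of the family in this norm. For all small $\tau$, Step 1 provides functions $g^i$ with
$$I_\tau(y_\kappa,g^i)<r(\kappa)+3\sigma'\qquad(\kappa\in O_i).$$

Take a partition of unity $\alpha$ subordinate to the cover, and let $g_\kappa$ equal $g^i$ on $E_i^N(\alpha(\kappa))$. For large $N$, Lemma 4.1 and the triangle inequality give

$$I_\tau(y_\kappa,g_\kappa)\le r(\kappa)+4\sigma'\qquad\text{for all }\kappa\in B.\tag{5.7}$$

The map $\kappa\mapsto g_\kappa$ is continuous into $L^1$, and $|g_\kappa|\le\sum_i|g^i|$.

*Step 3: exact velocities.* Let $\mathcal H(\kappa,y)$ be the set of measurable functions $\eta$ such that, almost everywhere,

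$$\eta(t)\in F_\tau(t,y(t)),\qquad|\eta(t)-g_\kappa(t)|<d_\tau(t,y(t),g_\kappa(t))+\sigma'.\tag{5.8}$$

This set is nonempty, and it is decomposable, meaning that it is stable under patching on measurable sets. Its elements satisfy

$$|\eta|\le2|g_\kappa|+R+\sigma'.\tag{5.9}$$

The multifunction $\mathcal H$ is lower semicontinuous into $L^1$. To check this, let $\eta\in\mathcal H(\kappa,y)$ and $(\kappa_j,y_j)\to(\kappa,y)$. It is enough to argue along subsequences for which $g_{\kappa_j}\to g_\kappa$ almost everywhere. Choose measurably a point $\eta_j(t)\in F_\tau(t,y_j(t))$ nearest to $\eta(t)$. By continuity of $d_\tau$, for almost every $t$ these points tend to $\eta(t)$ and eventually satisfy (5.8) for $(\kappa_j,y_j)$. Wherever (5.8) fails, replace $\eta_j(t)$ by a point nearest to $g_{\kappa_j}(t)$. Then $\eta_j\in\mathcal H(\kappa_j,y_j)$, and $\eta_j\to\eta$ in $L^1$ by dominated convergence.

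A lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection [5, Theorem 3]. Let $\eta(\kappa,y)$ be such a selection of the closure of $\mathcal H(\kappa,y)$. It satisfies (3.4), (5.9), and
$$|\eta(\kappa,y)-g_\kappa|\le D_\tau(t,y_\kappa,g_\kappa)+|y-y_\kappa|+\sigma'.$$
Together with (5.7), this gives (3.5). Finally, (5.7) bounds $\sqrt\tau\,\|g_\kappa\|_1$ independently of $\tau$ and $\kappa$. Hence (5.9) gives $\tau\|\eta(\kappa,y)\|_1\le\sigma$ for small $\tau$. □

## 6. Problems with a State Constraint.

Add to $(\mathcal P)$ the requirement that $h(t,x(t))\le0$ for all $t$, and define $\Gamma$ by (3.1). A constraint $x(t)\in X(t)$, with $X(t)$ closed, corresponds to $h(t,x)=\operatorname{dist}(x,X(t))$.

**THEOREM 6.1.** *Assume* (H1)–(H5) *and* (h4). *Suppose $\bar x$ minimizes $\Lambda$ among the arcs that satisfy the state constraint and $\|x-\bar x\|\le\varepsilon$. Then there are $\lambda\in\{0,1\}$, a measure $\mu\ge0$ on $\Gamma$, a vector $\xi_a$, and $w\in L^1$ such that, with $p$ given by* (3.2), *the following hold:*

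(i) $(\lambda,\mu,p)\ne0$;

(ii) $(\xi_a,-p(b),-\lambda)\in Q^\circ$;

(iii) *conditions* (a), (a\*) *and* (c) *of Theorem 2.1, with $w$ in place of $\dot p$.*

*Proof.* Repeat the reduction to Theorem 3.1 in Section 3, using the given $h$ in place of $h\equiv-1$. Since $h$ does not involve the added state, the measure contributes nothing to the corresponding adjoint component, which is again the constant $-\lambda$. If $\lambda$ and $\mu$ vanish, then $p$ is an arc with $(p(a),-p(b))\ne0$. □

If $h$ is upper semicontinuous, every $(t,\gamma)\in\Gamma$ has $h(t,\bar x(t))=0$. If also $\nabla_xh$ exists and is continuous, then $\gamma=\nabla_xh(t,\bar x(t))$, and the measure term in (3.2) has its classical form.

## 7. Applications: The Maximum Principle, Controllability, and Multiple Integrals.

Consider first the problem of minimizing $l(x(a),x(b))$ subject to
$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\subset\mathbb R^m\quad\text{a.e.}$$
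Assume that $f$ and the graph of $U$ are $\mathcal L\times\mathcal B$-measurable, and that $f$ is continuous in $x$.

**THEOREM 7.1.** *Let $(\bar x,\bar u)$ be optimal among the processes with $\|x-\bar x\|\le\varepsilon$, and assume* (H5). *Suppose that for almost all $t$ the map $f(t,\cdot,\bar u(t))$ is Lipschitz on $\Omega_t$ with integrable rank $k(t)$, and has one-sided directional derivatives at $\bar x(t)$. Then there are $\lambda\in\{0,1\}$ and an arc $p$, not both zero, such that $(p(a),-p(b),-\lambda)\in Q^\circ$ and, almost everywhere,*

$$\dot p(t)\in\partial\big\langle-p(t),f(t,\cdot,\bar u(t))\big\rangle(\bar x(t)),\tag{7.1}$$

$$\langle p(t),\dot{\bar x}(t)\rangle=\max_{u\in U(t)}\langle p(t),f(t,\bar x(t),u)\rangle.$$

Clarke's maximum principle [6] has the convex hull of the right side of (7.1).

*Proof.* Choose measurable selections $u_0=\bar u,u_1,u_2,\dots$ of $U$ such that the points $f(t,\bar x(t),u_i(t))$ are almost always dense in $f(t,\bar x(t),U(t))$. To obtain them, apply the measurable projection and selection theorems to each ball with rational centre and radius, using $\bar u(t)$ when no velocity lies in that ball.

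Add a scalar state $x_0$ with free endpoints, and let $L$ be the indicator of the graph of
$$F(t,x,x_0)=\{(f(t,x,u_i(t)),\,i):i=0,1,2,\dots\}.$$
Every trajectory of $F$ comes from a measurable control. The graph is closed, and near the reference velocity only the branch $i=0$ is present. Thus (H1)–(H4) hold and $T$ has full measure.

Apply Theorem 2.1. The adjoint component for $x_0$ is constant, and it vanishes by transversality. Condition (c) gives the maximum condition. Condition (a\*) gives (7.1), because for a Lipschitz map $g$ the pair $(w,p)$ is normal to the graph of $g$ at $(x,g(x))$ exactly when $w\in\partial\langle-p,g\rangle(x)$ [21, Proposition 9.24]. □

At a rest point no differentiability hypothesis is needed.

**THEOREM 7.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty closed values and be Lipschitz near $0$, with $0\in F(0)$. Suppose the zero arc is the only solution on $[a,b]$ of*
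$$(\dot p(t),p(t))\in N_{\operatorname{gph}F}(0,0),\qquad\sup_{v\in F(0)}\langle p(t),v\rangle=0\quad\text{a.e.}$$
*Then any two points sufficiently near $0$ are the endpoints of a trajectory of $F$ on $[a,b]$.*

*Proof.* Choose $\tau_j\downarrow0$ so that $\tau_j^{-1}\operatorname{gph}F$ converges. If the conclusion failed, Theorem 3.1 with $S=Q=\{0\}$ and $h\equiv-1$ would produce a nonzero solution. □

Since Theorem 4.2 does not rely on compactness of adjoint arcs, it also applies in several independent variables. Let $\Omega\subset\mathbb R^d$ be bounded and open, let $\bar u\in W^{1,1}(\Omega;\mathbb R^n)$, and put $\bar z=(\bar u,D\bar u)$. Let $\mathbf L=(L_0,\dots,L_m)$ be measurable in $\omega$ and continuous in $z$, with $\mathbf L(\omega,\bar z(\omega))$ integrable. Write $\Phi_i(u)=\int_\Omega L_i(\omega,u,Du)\,d\omega$.

**THEOREM 7.3.** *Suppose that for almost all $\omega$ the map $\mathbf L(\omega,\cdot)$ is Lipschitz of a fixed rank on $\bar z(\omega)+\varepsilon\mathbb B$ and directionally differentiable at $\bar z(\omega)$. Suppose that $\Phi_0(\bar u+\varphi)\ge\Phi_0(\bar u)$ for every $\varphi\in C_c^\infty(\Omega;\mathbb R^n)$ of sufficiently small $C^1$ norm that leaves $\Phi_1,\dots,\Phi_m$ unchanged. Then there are a unit vector $\lambda\in\mathbb R^{m+1}$ with $\lambda_0\ge0$, and a bounded matrix field $p$ with bounded divergence, such that*
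$$(\operatorname{div}p(\omega),p(\omega))\in\partial\langle\lambda,\mathbf L(\omega,\cdot)\rangle(\bar z(\omega))\quad\text{a.e.}$$

*Proof.* In Theorem 4.2, take $c=0$ and $K=\{\lambda:|\lambda|=1,\ \lambda_0\ge0\}$. Let $f(\omega,\cdot)$ be the directional derivative of $\mathbf L(\omega,\cdot)$ at $\bar z(\omega)$, and let $X$ be the $L^2$ closure of the pairs $(\varphi,D\varphi)$.

By Lemma 5.1, proximal subgradients of $\langle\lambda',f(\omega,\cdot)\rangle$ belong to $\partial\langle\lambda',\mathbf L(\omega,\cdot)\rangle(\bar z(\omega))$. By the Lipschitz sum rule, this set lies within $O(|\lambda'-\lambda|)$ of the corresponding set for $\lambda$. The latter set therefore contains $\Sigma(\omega,\lambda)$. Since $(w,p)\in X^\perp$ means $w=\operatorname{div}p$, alternative (II) gives the conclusion.

Suppose (I) holds. Projecting onto a sufficiently large finite-dimensional subspace, we may assume that the descent directions come from a continuous family of test functions $\varphi_\lambda$ in such a subspace. Extend the family homogeneously to $B=\{\lambda:|\lambda|\le1,\ \lambda_0\ge0\}$, and put
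$$W(\lambda)=\tau^{-1}\big[\Phi(\bar u+\tau\varphi_\lambda)-\Phi(\bar u)\big]+(\sigma,0,\dots,0).$$
For small $\sigma,\tau>0$ we have $\langle\lambda,W(\lambda)\rangle<0$ on $K$.

Brouwer's theorem gives $\lambda=\operatorname{proj}_B(\lambda+W(\lambda))$, so $\lambda$ maximizes $\langle\cdot,W(\lambda)\rangle$ over $B$. The maximum is nonnegative, whence $\lambda\notin K$, and then the maximum is zero by homogeneity. Thus $W_0(\lambda)\le0$ and $W_i(\lambda)=0$ for $i\ge1$. This contradicts the minimality of $\bar u$. □
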